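# Learning Action Schemas with Sublinear Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how many mistakes an agent must make while learning STRIPS action schemas from a teacher. Walsh and Littman bounded this number by $O(APm^n)$, the size of the largest possible domain, using a teacher that reveals every state along its plans. We give a polynomial-time learner that makes $O(S\log(1+APm^n/S))$ mistakes, where $S$ is the size of the true domain, and whose teacher reveals no states. This bound is optimal. We also consider agents whose models must remain ordinary STRIPS operators. With $k$ preconditions per action, their best possible dependence on $P$ is $(P/\log P)^{k/(k+1)}$, up to a factor $\log^*P$. Finally, we adapt the first learner to actions and predicates of unbounded arity.

## Introduction

An *action schema* lists what an action requires and what it changes. These lists are usually much shorter than the vocabulary from which they are drawn. A web service, for instance, may use a handful of predicates out of thousands. The main theorem of Walsh & Littman (2008, Theorem 3) does not benefit from this. For $A$ actions of arity $m$ and $P$ predicates of arity $n$, their STRIPS-TraceLearn makes $O(APm^n)$ mistakes, and it can need that many even when the lists are short. It also asks the teacher for every intermediate state, although a recorded workflow may contain only the calls that were made.

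Our goal is to remove both limitations at once. They interact, because the usual way of ignoring irrelevant fluents relies on labeled states. If a model rejects a plan that comes without states, the agent cannot tell whether it has assumed a false precondition or overlooked an effect of an earlier step. We resolve this by moving weight from suspected preconditions to the effects that could have supplied them.

Our main result (Theorem 3) is the optimal mistake bound, in polynomial time, from the weaker teacher. Its model contains bookkeeping operators. We therefore begin by determining how much can be gained without them.

## Learning STRIPS Operators

We first prove nearly matching bounds for agents that keep ordinary operators. We then lift that restriction and take the states away from the teacher.

### STRIPS Operators

A STRIPS state (Fikes & Nilsson 1971) is a set of grounded fluents. Each action has lists PRE, ADD and DEL of fluents over its own parameters. A grounded action fails unless all its preconditions hold. Otherwise it maps $s$ to $(s\cup\mathrm{ADD})\setminus\mathrm{DEL}$.

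An action has at most $D=Pm^n$ possible fluents. We call a pair $(a,f)$ of an action and one of its fluents an *entry*. It is a precondition, add or delete entry if $f$ is in the corresponding list of $a$. The total length of all lists is $S$, where $1\le S\le 3AD$. The agent does not know $S$.

Except where stated, $m$ and $n$ are constants, as in Walsh & Littman (2008). We also use their *action-versions*: each pattern of equal arguments is treated as a separate action. This multiplies $A$ and $S$ by at most a constant, and ensures that distinct entries of one step have distinct groundings. Removing from ADD anything in DEL, we may then assume these two lists are disjoint.

### STRIPS Learning Problem

In each episode an adversary chooses objects, an initial state $s_0$ and a conjunctive goal $\mathcal G$, which may have existential variables. A *plan* is a sequence of grounded actions together with a binding of those variables.

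The agent either executes a plan or answers "no plan". During execution it observes the states it visits, and it stops at the first failure. After "no plan", a teacher supplies a correct plan if one exists. A *trace teacher* includes the states along that plan, and a *plan teacher* does not. The episode then ends, so the agent cannot replay the plan to see them.

**Definition 1** (Walsh & Littman 2008). *A* plan-prediction mistake (PPM) *is an executed plan that does not reach the goal, or an answer of "no plan" for a reachable goal.*

Charging a second PPM for abandoning an episode after a failed plan would at most double our upper bounds. Our agents call a complete STRIPS planner once per episode, and "polynomial time" refers to all their other work.

**Definition 2.** *An agent is* plain *if, before each episode, it fixes a set of STRIPS operators over the given predicates, and then answers with the planner's output for that set. Each operator stands for one real action and adds only fluents that this action has been seen to add. An action may have several operators.*

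STRIPS-TraceLearn is plain.

### Prior Work on STRIPS Learning

Safe action-model learning (Stern & Juba 2017; Juba, Le, & Stern 2021) uses pessimistic operators and has sample bounds linear in the potential size of the domain. Aineto & Scala (2024) describe the corresponding version spaces, and Mehta, Tadepalli, & Fern (2011) bound planning mistakes without a teacher. We know of no sublinear PPM bound for plain agents with polynomially many operators.

The closest general result is that of Walsh et al. (2010), who connect learning from traces to mistake-bounded prediction. Combining their approach with Winnow (Littlestone 1988) already gives logarithmic dependence on $D$, but it needs the teacher's states. The Halving algorithm (see Littlestone 1988) attains the bound of Theorem 3 without those states, but it votes over exponentially many domains. The contribution of Theorem 3 is to attain that bound with neither requirement.

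ARMS (Yang, Wu, & Jiang 2007), LOCM (Cresswell, McCluskey, & West 2013) and SIFT (Gösgens, Jansen, & Geffner 2024) learn from action sequences. To our knowledge, none has a comparable mistake bound.

We borrow several techniques. Multiplicative updates and the argument for Theorem 4 come from Littlestone (1988). Theorem 1 uses the approximate-fingerprint method of Angluin (1990). Our record of which steps might have supplied a fluent is a form of the truth criterion of Chapman (1987).

### STRIPS Learning with Plain Operators

In this section every action has at most $k$ preconditions, for a known constant $k\ge1$, and the agent has a trace teacher. Even so, a plain agent cannot achieve logarithmic dependence on $P$.

**Theorem 1.** *Let $P\ge2A$ and $R\ge2$, with $P/\log R$ sufficiently large. A deterministic plain agent with at most $R$ operators per action and a shortest-plan planner can be forced to make $\Omega\big(A(P/\log R)^{k/(k+1)}\big)$ PPMs, even when each action has one effect.*

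*Proof.* Use actions and predicates without parameters. The only effect of action $a$ is to add its own fluent $g_a$. Its preconditions are $k$ of the other $N=P-A$ fluents, which we call *candidates*. Put

$$M=\left\lfloor\tfrac1{12}(N/\ln R)^{k/(k+1)}\right\rfloor,\qquad w=\frac{N}{2(2M)^{1/k}},\qquad z=\left\lfloor\frac Nw\ln R\right\rfloor+1.$$

Then $Mz\le N/2$. We spend $M$ episodes on each action $a$ in turn. The goal is $g_a$, and $s_0$ consists of all $g_{a'}$ with $a'\ne a$ together with some candidates. A plain operator can add nothing outside $s_0\cup\{g_a\}$. So the planner finds a plan exactly when an operator adding $g_a$ is enabled in $s_0$, and that plan is the single step $a$.

Maintain a set $V$, initially all candidates. Call an operator *live* if it adds $g_a$, does not require $g_a$, and requires no candidate outside $V$.

- If a live operator requires at most $w$ candidates, put exactly those candidates in $s_0$. The agent executes $a$, and we make it fail.
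- Otherwise, $z$ independent uniform draws from $V$ miss the requirements of a given live operator with probability at most $(1-w/N)^z<1/R$. Hence some set of at most $z$ candidates meets the requirements of every live operator. Remove it from $V$ and put the rest of $V$ in $s_0$. The agent answers "no plan", and the teacher executes $a$.

Every episode is a PPM, provided some precondition list is consistent with these outcomes. At the end, $|V|\ge N/2$. Each failing state contains at most a fraction $(w/|V|)^k\le1/(2M)$ of the $k$-subsets of $V$. Some $k$-subset therefore lies in no failing state. It lies in every successful state, so we take it as $a$.PRE. □

The exponent $k/(k+1)$ can be attained. We first guess a small set containing the preconditions. Within a guess, we offer many operators that each omit a few groups of fluents, so that a trace contradicting all of them eliminates many fluents. Fluents implicated in a failure are omitted more sparingly afterwards.

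Assume $D$ exceeds a constant depending on $k$, padding with dummy fluents if necessary. Let

$$L=\lceil\log_2D\rceil,\qquad b=\left\lceil(D/L)^{1/(k+1)}\right\rceil,\qquad w=k\lceil D/b\rceil .$$

Divide each action's fluents evenly into $b$ blocks. Each union of $k$ blocks is a *guess* and has at most $w$ members.

Let $t_0=1$ and $t_{j+1}=\min(2^{t_j},L)$. Let $J=O(\log^*D)$ be the first index with $t_J=L$. For $0\le j<J$, set

$$\lambda_j=2kJ\,4^{j+1}t_{j+1},\qquad z_j=\left\lceil\frac{2^{-j}L}{\log_2(3\lambda_j)}\right\rceil .$$

A guess keeps each of its fluents at one of the levels $0,\dots,J$. Each level $j<J$ is divided as evenly as possible into $z_j\lambda_j$ cells. The guess supplies one operator for every way of omitting $z_j$ cells from each level $j<J$. That operator requires all the other fluents of the guess.

**Algorithm 1** STRIPS-SplitLearn

1. Start with empty effect lists and all fluents at level 0.
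2. In each episode, plan with the operators of all guesses. After a PPM, apply the first applicable rule among lines 3–5.
3. **If** the execution or trace shows a change not explained by the effect lists, record that effect.
4. **If** an operator failed, raise the fluents it omitted by one level in its guess. At that guess's $(kJ+1)$-st failure, discard the guess instead.
5. **Otherwise**, find a step of the trace at which no operator for its action is enabled. Remove the fluents that are false there from all guesses of that action.

**Theorem 2.** *STRIPS-SplitLearn is plain, runs in polynomial time with $O(D^4)$ operators per action, and makes*

$$O\!\left(S+A\,(D/\log D)^{k/(k+1)}\log^*D\right)$$

*PPMs.*

*Proof.* Recorded effects are true effects, so line 3 applies at most $S$ times. When it does not apply, the effect lists reproduce every observed successful transition. A mistaken plan must then contain a failed operator, and a missed plan must contain a step as in line 5. Thus every PPM triggers a rule.

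Fix an action and a guess that initially contains its preconditions. Line 5 never removes a precondition. Whenever an operator of this guess fails, a precondition was omitted and rises one level. This happens at most $kJ$ times, so the guess is never discarded. Over all guesses, line 4 applies at most $b^k(kJ+1)$ times.

The number of fluents that ever enter level $j+1$ of the fixed guess is at most

$$kJz_j\left\lceil\frac{w}{z_j\lambda_j}\right\rceil\le\frac{w}{2\cdot4^{j+1}t_{j+1}}+kJL\le\frac{w}{4^{j+1}t_{j+1}}.$$

The last inequality holds for large $D$ because $w\ge\sqrt D$. At most $w$ fluents are ever at level 0.

At a step chosen in line 5, no operator of this guess is enabled. So either a fluent at level $J$ is false, or more than $z_j$ fluents are false at some level $j<J$. These fluents are removed. Line 5 therefore applies at most

$$\frac wL+\sum_{j<J}\frac{w}{4^jt_jz_j}\le\frac wL\left(1+\sum_{j<J}\frac{\log_2(3\lambda_j)}{2^jt_j}\right)=O\!\left(\frac wL\log(2J)\right)$$

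times, using $\log_2(3\lambda_j)\le\log_2(24kJ)+2j+t_j$. Both $b^k$ and $w/L$ are $O((D/L)^{k/(k+1)})$, which gives the PPM bound.

Finally, an action has at most

$$b^k\prod_{j<J}\binom{z_j\lambda_j}{z_j}\le b^k\prod_{j<J}(3\lambda_j)^{z_j}\le b^k\,2^{2L}\prod_{j<J}3\lambda_j=O(D^4)$$

operators, and they can be listed in polynomial time. □

### STRIPS Learning from Plans Alone

We now allow precondition lists of any length and use only a plan teacher. The agent keeps a set $K$ of delete entries that it has observed. For each entry $e$ it also keeps a *precondition weight* $r_e$ and an *add weight* $p_e$. We write $r(E)$ and $p(E)$ for sums over a set of entries $E$.

To evaluate an action sequence, the agent maintains a *ledger*. Each grounded fluent $g$ is either *assumed* or *open*, and an open fluent has a set $X(g)$ of possible suppliers. Initially, the fluents of $s_0$ are assumed, and the others are open with $X(g)=\emptyset$. A step updates the ledger as follows, for each entry $e$ of its action, with grounding $g$.

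1. **If** $e\in K$ **then** make $g$ open and reset $X(g)$ to $\emptyset$.
2. **If** $e\notin K$ and $g$ is open **then** insert $e$ into $X(g)$.

The ledger depends only on $s_0$, $K$ and the actions, so it can be computed for the teacher's plans.

**Lemma 1.** *Suppose an action sequence executes successfully from $s_0$ and ends in $s$.*

*(a) If $g\in s$ is open, then $X(g)$ contains an add entry.*

*(b) If every change from true to false was caused by an entry of $K$, then each $g\notin s$ is open and $X(g)$ contains no add entry.*

*Proof.* For (a), $g$ was false when $X(g)$ was last initialized or reset. A later step made it true, and the responsible add entry was inserted.

For (b), suppose $g$ is assumed or $X(g)$ contains an add entry. Then $g$ was true at some time after which no entry of $K$ was grounded to it. By hypothesis it stayed true. □

Consider the ledger just before a step. Let $Z$ be the set of entries of that step whose groundings are open. For $E\subseteq Z$, let $X(E)$ be the union of the supplier sets of their groundings. The step is *allowed* if

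$$r(E)-p(X(E))<1\qquad\text{for every }E\subseteq Z. \tag{1}$$

A plan is *accepted* if all its steps are allowed and, in the final ledger, every open goal fluent $g$ has $p(X(g))\ge1$.

**Algorithm 2** STRIPS-PlanLearn, with parameter $\sigma>0$

1. Set $K=\emptyset$, and $r_e=p_e=\sigma/(AD)$ for every entry.
2. In each episode, search for an accepted plan.
3. **If** one exists, execute it. If this is a PPM, apply the first applicable rule:
   - **U1.** An entry outside $K$ changed a fluent from true to false. Insert it into $K$.
   - **U2.** A step failed. Let $F$ be its entries whose groundings were false. Double $r$ on $F$, and set $p$ to zero on $X(F)$.
   - **U3.** A goal fluent $g$ is false at the end. Set $p$ to zero on $X(g)$.
4. **Otherwise** answer "no plan". If the teacher returns a plan, apply the first applicable rule to it:
   - **U4.** Some step and set $E$ violate (1). Halve $r$ on $E$, and multiply $p$ by $3/2$ on $X(E)$.
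   - **U5.** An open goal fluent $g$ has $p(X(g))<1$. Double $p$ on $X(g)$.

Rule U4 may demote true preconditions. The analysis rests on the fact that it then promotes true effects as well.

**Lemma 2.** *Suppose at most $\mu\ge1$ preconditions of any one action share a predicate. Then STRIPS-PlanLearn makes at most $12\mu S\ell+10\sigma+S$ PPMs, where $\ell=\log_2(1+4\mu AD/\sigma)$.*

*Proof.* Each PPM triggers exactly one rule, and U1 applies at most $S$ times. Lemma 1(b) applies to the successful steps in U2 and U3, so the false fluents named there are open. Lemma 1(a) applies to every prefix of a teacher's plan.

Let $\epsilon=\sigma/(AD)$, and let $W$ be the sum of all weights. Define

$$\Phi=\sum_{e\text{ a precondition entry}}\log_2\frac{r_e}{\epsilon}\;+\;2\mu\sum_{e\text{ an add entry}}\log_2\frac{p_e}{\epsilon}.$$

Initially $W\le2\sigma$ and $\Phi=0$. By Lemma 1(b), no add entry ever has its add weight set to zero.

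*U2.* The failed step was allowed, so $W$ changes by $r(F)-p(X(F))<1$. The set $F$ contains a precondition entry, so $\Phi$ rises by at least 1.

*U3.* The plan was accepted, so $W$ falls by at least 1. The value of $\Phi$ is unchanged.

*U4.* The total weight changes by $-\frac12r(E)+\frac12p(X(E))\le-\frac12$. Suppose $E$ contains $j$ precondition entries. Their groundings are true, since the teacher's plan is correct. By Lemma 1(a), each has a supplier that is an add entry with the same predicate. So $X(E)$ contains at least $j/\mu$ add entries, and $\Phi$ changes by at least $-j+2j\log_2(3/2)\ge0$.

*U5.* The total weight rises by less than 1. By Lemma 1(a), $\Phi$ rises by at least $2\mu$.

At any time, let $M^+$ count the applications of U2 and U5, and let $M^-$ count those of U3 and U4. We have shown that

$$\Phi\ge M^+,\qquad 0\le W\le2\sigma+M^+-M^-/2. \tag{2}$$

For $y>0$ we have $\log_2(y/\epsilon)=\log_2(4\mu/\epsilon)+\log_2(y/(4\mu))\le\ell+y/(4\mu)$. Applying this to each term of $\Phi$ gives

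$$M^+\le\Phi\le2\mu S\ell+W/2\le2\mu S\ell+\sigma+M^+/2.$$

Hence $M^+\le4\mu S\ell+2\sigma$. By (2), $M^-\le8\mu S\ell+8\sigma$. Adding the three counts proves the lemma. □

It remains to choose $\sigma$ and to put the search in a form that a STRIPS planner accepts.

**Theorem 3.** *There is a deterministic polynomial-time agent that, given only a plan teacher, makes*

$$O\!\left(S\log\left(1+\frac{APm^n}{S}\right)\right)$$

*PPMs on every STRIPS domain and every sequence of episodes.*

*Proof.* Take $\mu=m^n$ and $B(\sigma)=12\mu\sigma\lceil\log_2(1+4\mu AD/\sigma)\rceil+11\sigma$. Start STRIPS-PlanLearn with $\sigma=1$. Whenever a run exceeds $B(\sigma)$ PPMs, double $\sigma$ and restart.

By Lemma 2, no run with $\sigma\ge S$ is restarted, so the last value $\bar\sigma$ is below $2S$. Since $B(\bar\sigma/2^j)\le2^{-j}(j+1)B(\bar\sigma)$, the total is $O(B(2S))$. This is the stated bound, because $\mu$ is constant and $S\le3AD$.

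There are polynomially many updates, so the weights have polynomial bit length. Test (1) is a maximum-closure problem (Picard 1976). Join a source to each $e\in Z$ with capacity $r_e$. Join $e$ to each of its suppliers, placed in a second layer, with infinite capacity. Join each supplier $e'$ to a sink with capacity $p_{e'}$. The minimum cut has value

$$r(Z)-\max_{E\subseteq Z}\big(r(E)-p(X(E))\big),$$

so it decides (1) and identifies a violating set when there is one.

The ledger has polynomially many bits. For each grounded action, a polynomial-size circuit therefore performs test (1) and updates the ledger. Another circuit tests the goal under a binding. We encode these circuits in STRIPS in the standard way (cf. Bylander 1994). Each bit gets two fluents, one for each value. Each gate gets one operator for each setting of its inputs, and a program counter forces the gates to be evaluated in order.

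The planner's only choices are the next grounded action, when to stop, and the value of each goal variable. A failed test blocks further progress. Erasing the bookkeeping steps from solutions thus gives exactly the accepted plans, and one planner call performs line 2. □

Since $S\ln(1+AD/S)\le AD$, this bound is never worse than that of STRIPS-TraceLearn, up to a constant. For lists of bounded length it is $O(A\log P)$ in place of $O(AP)$. Unlike STRIPS-TraceLearn, our agents may execute plans that fail. Those failures are included in the bounds.

A richer teacher cannot improve Theorem 3.

**Theorem 4.** *Let $P\ge2A$ and $1\le k\le P/4$. Even with a trace teacher, every deterministic agent can be forced to make $Ak\lfloor\log_2(P/(2k))\rfloor=\Omega(S\log(1+AP/S))$ PPMs on a domain with $S=A(k+1)$.*

*Proof.* Use the domains of Theorem 1. Let $h=\lfloor\log_2(P/(2k))\rfloor$, and form $k$ disjoint groups of $2^h$ candidates, indexed by $h$-bit strings. Each action requires one member of each group. The domain is then specified by $Akh$ independent bits.

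Choose a bit that is not yet fixed, say position $j$ in group $i$ for action $a$. Set the goal to $g_a$. Let $s_0$ contain every fluent except $g_a$ and the members of group $i$ with a 0 in position $j$. Throughout this episode, an action succeeds exactly when its own bit $(i,j)$ is 1.

If the agent answers "no plan", fix the chosen bit to 1 and demonstrate $a$. If it executes a plan, fix the first unfixed bit that the execution tests to 0, so that the plan fails. If it tests no unfixed bit, it never executes $a$ and misses the goal. Each episode is a PPM and fixes at most one bit. □

### Example

Take the fluents *Token*, *Paid* and *Admin*. The action *login* adds *Token*. The action *pay* requires *Token* and adds *Paid*. Suppose all weights are $1/4$, and every episode has an empty initial state and the goal *Paid*.

At first no plan is accepted, because the two possible suppliers of *Paid* have total weight $1/2$. The teacher returns [*login*, *pay*], and U5 doubles both weights. The planner may now propose [*pay*, *login*]. Its first step fails, and U2 raises the three precondition weights of *pay* to $1/2$.

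Test (1) now forbids *pay* as a first step. After *login*, the largest left side of (1) is $1/4+0+1/4$, so *pay* is allowed. The agent solves the task after two PPMs, without having seen *Token* become true.

## Learning Schemas of Unbounded Arity

Web services can have many parameters. The number of action-versions grows faster than exponentially in $m$, so we now dispense with them. In this section $m$ and $n$ are arbitrary, and arguments may repeat. We adopt the PDDL convention that a fluent both added and deleted by one step ends up true. This agrees with the earlier semantics whenever no such conflict occurs.

### Ledgers for Repeated Arguments

Several entries of one step may now have the same grounding, so even an observed deletion is ambiguous. Introduce a dummy delete entry $\bot$, grounded at time 0 to every fluent outside $s_0$. Introduce also a dummy precondition entry $\top$. Each goal fluent is checked as a separate final test whose only entry is $\top$.

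For a grounded fluent $g$, a *suffix set* consists of all entries grounded to $g$ from some time up to the present. We include the empty set. These sets form a chain of at most $AD+2$ members, which replaces $X(g)$ in the ledger.

**Lemma 3.** *After a successfully executed sequence, $g$ is false if and only if one of its suffix sets contains a delete entry and no add entry. Such a set can be identified from the observed states.*

*Proof.* Given such a set, $g$ was false after that delete and was not added again. Conversely, if $g$ is false, start the suffix at the last step that changed it from true to false. If it was never true, start at time 0. □

### Learning from Plans Alone

Keep weights $u_{c,e}$ and $p_{c,e}$, where $c$ is an entry or $\top$, and $e$ is an entry or $\bot$. All start at $\epsilon=(AD+1)^{-2}$. For each entry $c$ of the next step or goal test, let

$$\theta_c=\max_Y\sum_{e\in Y}(u_{c,e}-p_{c,e})\ge0,$$

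where $Y$ ranges over the suffix sets of the grounding of $c$. A plan is accepted if $\sum_c\theta_c<1$ at every step and goal test. The agent plans as before and uses two rules.

1. **If** its own plan fails at a step or goal test, consider each entry $c$ there whose grounding is false, and take $Y$ from Lemma 3. For $e\in Y$, double $u_{c,e}$ and set $p_{c,e}$ to zero.
2. **If** the teacher supplies a plan, choose a rejected step or goal test. For each entry $c$ there, take a set $Y$ attaining $\theta_c$. For $e\in Y$, halve $u_{c,e}$ and multiply $p_{c,e}$ by $3/2$.

**Theorem 5.** *With a plan teacher, this agent makes $O\big(S^3(\log(2AP)+n\log m)\big)$ PPMs, where the hidden constant is absolute. Its time per episode is polynomial in $AD$, the size of the grounded instance and the plan length.*

*Proof.* Let $q=S+1$, and let $W$ be the total weight, initially at most 2. Counting the dummy entries, define

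$$\Phi=\sum_{c\text{ precondition}}\left(\sum_{e\text{ delete}}\log_2\frac{u_{c,e}}\epsilon+2q\sum_{e\text{ add}}\log_2\frac{p_{c,e}}\epsilon\right).$$

Rule 1 raises $W$ by at most $\sum_c\theta_c<1$. By Lemma 3, it zeroes no weight appearing in $\Phi$. Some precondition was false, so it doubles at least one such weight, and $\Phi$ rises by at least 1.

Rule 2 lowers $W$ by $\frac12\sum_c\theta_c\ge\frac12$. Consider a precondition entry $c$ of the rejected step or test. Its grounding is true. If its set $Y$ has no delete entry, its term of $\Phi$ does not fall. Otherwise Lemma 3 shows that $Y$ also has an add entry, and the term changes by at least $-q+2q\log_2(3/2)\ge0$.

Let $M^+$ and $M^-$ count the two rules. Then $\Phi\ge M^+$ and $0\le W\le2+M^+-M^-/2$. The coefficients in $\Phi$ sum to at most $3q^3$. Using $\log_2(y/\epsilon)\le\log_2(4q/\epsilon)+y/(4q)$, we get

$$M^+\le3q^3\log_2(4q/\epsilon)+W/2 .$$

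Thus $M^+\le6q^3\log_2(4q/\epsilon)+2$ and $M^-\le4+2M^+$. Finally, $\log(4q/\epsilon)=O(\log(2AP)+n\log m)$.

Each $\theta_c$ is computed by scanning a chain, and the planner encoding is that of Theorem 3. □

## Conclusions

We replaced the $O(APm^n)$ bound for learning STRIPS schemas by the optimal $\Theta(S\log(1+APm^n/S))$, attained in polynomial time from a teacher that shows only its plans. For plain agents we determined the optimal exponent, $k/(k+1)$, leaving a gap of $\log^*P$. We do not know whether the cubic dependence in Theorem 5 is necessary, and we have not treated the object creation of STRIPS+WS.
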